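# A short proof of the second-order sensitivity theorem for relaxed optimal control problems with final-state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Bonnans, Pfeiffer and Serea on the second-order expansion of the value function of perturbed relaxed optimal control problems with final-state constraints. We also obtain the narrow convergence of the rescaled solutions, up to a subsequence. The controls take values in a ball whose radius exceeds the uniform norm of the reference control, and the trajectories stay uniformly close to the reference one. We assume a qualification condition and second-order sufficient conditions; the multipliers need not be unique. A single expansion of the end-point mapping yields both the upper and the lower estimate. The equality of the values of the Pontryagin and standard linearized problems, assumed in the original statement, follows from the other hypotheses.

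**Key-words:** optimal control, value function, sensitivity analysis, Young measures, Pontryagin multipliers, strong solutions.

## 1 Introduction

We study a relaxed optimal control problem whose dynamics, initial state, cost and final-state constraints depend on a parameter $\theta\ge0$. Its value $V(\theta)$ is computed over the controls bounded by a given $R$ whose trajectories are close to that of a reference control $\bar u$. Under a qualification condition and second-order sufficient conditions, Bonnans, Pfeiffer and Serea [4, theorem 54] expand $V$ to the second order and describe the limits of the rescaled solutions. Our purpose is to prove their result, theorem 14 below, with fewer and more elementary tools. Statement numbers and comparisons refer to the research report version of [4].

The proof in [4] matches an upper and a lower estimate, following [1, 5], and we keep this plan. Their upper estimate uses a metric regularity theorem for the Wasserstein distance, Dmitruk's density lemma and an expansion of the state along bounded directions. Their lower estimate uses Hoffman's lemma and a second expansion, the decomposition principle of [3], in which each control is split into two controls carrying its small and its large variations. The later sufficient conditions of [2] rest on the same principle.

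We need none of these results. We write the increment of the cost and of the constraints as a term which is affine in the relaxed control, plus a remainder. After rescaling, the remainder has only linear growth in the control, so it passes to the limit for the narrow topology. The affine term is left unexpanded. For the lower estimate, it is multiplied by a Pontryagin multiplier, becomes nonnegative, and Fatou's lemma applies. For the upper estimate, we project an arbitrary square-integrable variation onto the control set and use dominated convergence. The constraints are then met by a fixed point argument in finite dimension.

Several ingredients are classical. Normalizing a sequence of variations and using the lower semicontinuity of the Weierstrass excess is the indirect sufficiency method of McShane [8] and Hestenes [7], applied to control problems in [10]. Parameterized measures are attached to normalized variations in [6]. Separation followed by a topological argument goes back to the maximum principle [11], and Brouwer's theorem is used for higher-order conditions in [12]. The Pontryagin linearization comes from [9], and the convex combinations with weights of order $\theta^2$ come from [4]. Our contribution is the expansion that serves both estimates (lemma 9), the resulting proof, and the observation that hypothesis 35 of [4] is redundant (lemma 7). Apart from elementary analysis, we use Prokhorov's theorem and, in finite dimension, separation of convex sets, linear programming duality and Brouwer's theorem.

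Section 2 introduces the problems and their duals. Section 3 contains the expansion. The upper estimate is proved in section 4, the lower estimate and the main theorem in section 5. Section 6 gives an example, and the appendix collects the facts on Young measures that we use.

## 2 Linearized problems in a relaxed framework

### 2.1 Setting

A Young measure $\nu$ is a measurable family $(\nu_t)_{t\in[0,T]}$ of probability measures on $\mathbb R^m$. A function $v$ is identified with $(\delta_{v_t})_t$. We write

$$\langle\nu,g\rangle=\int_0^T\!\!\int g(t,v)\,\mathrm d\nu_t(v)\,\mathrm dt,\qquad \|\nu\|_2^2=\langle\nu,|v|^2\rangle .$$

Let $\mathcal M_2^Y$ be the set of Young measures with $\|\nu\|_2<\infty$. Such a measure has a mean $\rho_t[\nu]=\int v\,\mathrm d\nu_t(v)$ in $L^2=L^2(0,T;\mathbb R^m)$.

We fix $\bar u\in L^\infty(0,T;\mathbb R^m)$ and $R>\|\bar u\|_\infty$. The *relaxed controls* are the Young measures carried by the closed ball $U_R$ of center $0$ and radius $R$. They form a convex set $\mathcal M_R^Y$. For $\sigma>0$, we denote by $(\mu\ominus\bar u)/\sigma$ the image of $\mu$ under $u\mapsto(u-\bar u_t)/\sigma$, and we omit $\sigma$ when it equals $1$.

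The data $f$, $y^0$, $\phi$, $\Phi$ are of class $C^2$, with values in $\mathbb R^n$, $\mathbb R^n$, $\mathbb R$, $\mathbb R^N$. We set $K=\{0\}^{n_E}\times\mathbb R_-^{n_I}\subset\mathbb R^N$. The trajectory $y[\mu,\theta]$ solves

$$\dot y_t=\int f(u,y_t,\theta)\,\mathrm d\mu_t(u),\qquad y_0=y^0(\theta).$$

We suppose that $\bar y=y[\bar u,0]$ exists on $[0,T]$ and that $\Phi(\bar y_T,0)\in K$. Let $G=(\phi,\Phi)$, and define the *end-point mapping*

$$F(\mu,\theta)=G(y_T[\mu,\theta],\theta).$$

Vectors of $\mathbb R\times\mathbb R^N$ are written $c=(c_\phi,c_\Phi)$. For $\eta>0$ and $\theta\ge0$, the problem is

$$V(\theta)=\operatorname*{Min}_{\mu\in\mathcal M_R^Y}F_\phi(\mu,\theta),\quad\text{s.t. }F_\Phi(\mu,\theta)\in K,\quad\|y[\mu,\theta]-\bar y\|_\infty\le\eta. \tag{$\mathcal P^\eta_\theta$}$$

We denote by $\operatorname{Val}(\cdot)$ and $S(\cdot)$ the value and the solution set of a problem.

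Only small values of $\eta$ and $\theta$ matter, which allows three normalizations. We multiply $f$ by a cut-off function, so that it has compact support and all trajectories exist. We delete the inequality constraints that are inactive at $(\bar y_T,0)$: they hold automatically, do not restrict the tangent sets and have zero multipliers. Finally, we subtract a constant from $\phi$. Thus $G(\bar y_T,0)=0$, and the tangent cone to $K$ at $\Phi(\bar y_T,0)$ is $K$ itself.

We set $x=(y,\theta)$ and $\bar x_t=(\bar y_t,0)$. The argument $[t]$ stands for $(\bar u_t,\bar x_t)$. A bar over a derivative of $G$, $\phi$ or $\Phi$ means that it is taken at $\bar x_T$. The letter $C$ denotes various constants.

### 2.2 Linearized problems

**Definition 1.** For $\mu\in\mathcal M_R^Y$, $\nu\in\mathcal M_2^Y$ and $\tau\in\mathbb R$, the Pontryagin linearization $\xi=\xi[\mu]$, the standard linearization $z=z[\nu,\tau]$ and the second-order linearization $w$ are the solutions of

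$$\begin{aligned}
\dot\xi_t&=f_y[t]\xi_t+\textstyle\int (f(u,\bar x_t)-f[t])\,\mathrm d\mu_t(u),&\xi_0&=0,\\
\dot z_t&=f'[t](\rho_t[\nu],z_t,\tau),&z_0&=\tau y^0_\theta(0),\\
\dot w_t&=f_y[t]w_t+\tfrac12\textstyle\int f''[t](v,z_t,\tau)^2\,\mathrm d\nu_t(v),&w_0&=\tfrac12\tau^2y^0_{\theta\theta}(0).
\end{aligned}$$

We associate with them the following vectors of $\mathbb R^{1+N}$:

$$\ell(\mu)=\bar G_y\xi_T,\qquad a(\nu,\tau)=\bar G'(z_T,\tau),\qquad b(\nu,\tau)=\tfrac12\bar G''(z_T,\tau)^2+\bar G_yw_T,\qquad d=a(0,1).$$

Let $\mathcal C$ be the closed cone generated by $\{\xi_T[\mu]:\mu\in\mathcal M_R^Y\}$. For $c\in\mathbb R^{1+N}$ and a convex cone $L\supset K$, consider

$$\operatorname*{Min}_{\xi\in\mathcal C}\ (c+\bar G_y\xi)_\phi,\quad\text{s.t. }(c+\bar G_y\xi)_\Phi\in L. \tag{$P(c,L)$}$$

The linearized problems of [4] are the following.

- The Pontryagin linearized problem $(PL)$ is $(P(d,K))$.
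- The standard linearized problem $(SYPL)$ is to minimize $a_\phi(\nu,1)$ over $\nu\in\mathcal M_2^Y$, subject to $a_\Phi(\nu,1)\in K$. Its restriction to $L^2$ is $(SPL)$.
- For $\nu\in S(SYPL)$, problem $(PQ(\nu))$ is $(P(b(\nu,1),K_\nu))$. Here $K_\nu=K+\mathbb R\,a_\Phi(\nu,1)$ is the second-order tangent set to $K$ at $0$ in the direction $a_\Phi(\nu,1)$.
- Problem $(PQ)$ is to minimize $\operatorname{Val}(PQ(\nu))$ over $\nu\in S(SYPL)$.

Let the matrix $P_t$ solve $-\dot P_t=P_tf_y[t]$, with $P_T=\bar G_y$. For any absolutely continuous $\zeta$, integration by parts gives

$$\bar G_y\zeta_T=P_0\zeta_0+\int_0^TP_t(\dot\zeta_t-f_y[t]\zeta_t)\,\mathrm dt. \tag{2.1}$$

Set $E(t,u)=P_t(f(u,\bar x_t)-f[t])$. Applying (2.1) to $\xi$, $z$ and $w$, we get

$$\ell(\mu)=\langle\mu,E\rangle,\qquad a(\nu,\tau)=\tau d+\langle\nu,P_tf_u[t]v\rangle,\qquad b(\nu,\tau)=Q(\nu)+B(\nu,\tau), \tag{2.2}$$

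where, with $X_t=(z_t,\tau)$,

$$\begin{aligned}
d&=\bar G_\theta+P_0y^0_\theta(0)+\textstyle\int_0^TP_tf_\theta[t]\,\mathrm dt,\\
Q(\nu)&=\tfrac12\langle\nu,P_tf_{uu}[t]v^2\rangle,\\
B(\nu,\tau)&=\tfrac12\bar G''X_T^2+\tfrac12\tau^2P_0y^0_{\theta\theta}(0)+\big\langle\nu,P_t\big(f_{ux}[t](v,X_t)+\tfrac12f_{xx}[t]X_t^2\big)\big\rangle .
\end{aligned}$$

Both $a$ and $B$ depend on $\nu$ only through $\rho[\nu]$, and $B(0,0)=0$.

### 2.3 Multipliers and hypotheses

For a row vector $\lambda\in\mathbb R^{N*}$, let $\hat\lambda=(1,\lambda)$. Then $p^\lambda_t=\hat\lambda P_t$ is the usual costate, and $\hat\lambda E(t,u)$ is the increment of the Hamiltonian $p_t^\lambda f(\cdot,\bar x_t)$ between $\bar u_t$ and $u$. The polar of a cone $L$ is $L^\circ=\{\lambda:\lambda h\le0\text{ for all }h\in L\}$.

**Definition 2.** An element $\lambda$ of $K^\circ$ is a *Lagrange multiplier* if $\hat\lambda P_tf_u[t]=0$ for a.a. $t$. It is a *Pontryagin multiplier* if $\hat\lambda E(t,\cdot)\ge0$ on $U_R$ for a.a. $t$. The set of Pontryagin multipliers is $\Lambda^P$, and the dual linearized problem is

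$$\operatorname*{Max}_{\lambda\in\Lambda^P}\ \hat\lambda d. \tag{$DL$}$$

Since $\bar u_t$ is interior to $U_R$, any $\lambda\in\Lambda^P$ is a Lagrange multiplier and $\hat\lambda P_tf_{uu}[t]$ is positive semidefinite. By (2.2) and Jensen's inequality,

$$\hat\lambda a(\nu,\tau)=\tau\hat\lambda d\quad\text{and}\quad\hat\lambda b(\rho[\nu],\tau)\le\hat\lambda b(\nu,\tau),\qquad\text{for all }\lambda\in\Lambda^P. \tag{2.3}$$

The next two hypotheses are in force up to the end of section 5.

**Hypothesis 3** (Qualification). $\bar\Phi_y\,\mathcal C-K=\mathbb R^N$.

**Hypothesis 4** (Second-order sufficient conditions).

1. There exist $\lambda_*\in S(DL)$ and $\alpha>0$ such that $\hat\lambda_*E(t,u)\ge\alpha|u-\bar u_t|^2$ for a.a. $t$ and all $u\in U_R$.
2. For every $v\in L^2\setminus\{0\}$ with $a(v,0)\in\{0\}\times K$, there exists $\lambda\in S(DL)$ such that $\hat\lambda b(v,0)>0$.

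**Remark 5.** The assumptions of [4, theorem 54] imply ours. Their qualification condition (2.9) says that the cone in hypothesis 3 contains a ball centered at $0$. By (2.2), their quantities $\mathcal L_\theta$, $\Omega^\theta[\lambda](\nu)$ and $\Omega[\lambda](\nu)$, defined in their formulas (3.11), (4.9) and (5.22), are $\hat\lambda d$, $\hat\lambda b(\nu,1)$ and $2\hat\lambda b(\nu,0)$. Their hypothesis 50 is hypothesis 4 with two further requirements: $\lambda_*$ lies in the relative interior of $S(DL)$, and the positivity is uniform over relaxed critical directions. Their hypotheses 2 and 35, namely the optimality of $\bar u$ and the equality $\operatorname{Val}(SPL)=\operatorname{Val}(PL)$, are proved below.

### 2.4 Duality

For a convex cone $L\supset K$, let

$$D_L=\{s\,\ell(\mu)+(r,-h):\ s\ge0,\ r\ge0,\ \mu\in\mathcal M_R^Y,\ h\in L\}\subset\mathbb R^{1+N}.$$

This is a convex cone, since $\ell$ is affine.

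**Lemma 6.** *The set $\Lambda^P$ is compact. If $\Lambda^P\cap L^\circ\neq\emptyset$, then for all $c\in\mathbb R^{1+N}$,*

$$\operatorname{Val}(P(c,L))=\max_{\lambda\in\Lambda^P\cap L^\circ}\hat\lambda c,$$

*and $(q,0)-c\in\operatorname{int}D_L$ for every $q>\operatorname{Val}(P(c,L))$.*

*Proof.* A linear form is nonnegative on $\bar G_y\mathcal C$ if and only if it is nonnegative on $\ell(\mathcal M_R^Y)$. For $\lambda\in K^\circ$, the form $\hat\lambda$ has this property if and only if $\lambda\in\Lambda^P$. The "if" part follows from (2.2). For the converse, take $u$ in a countable dense subset of $U_R$, and test with the control equal to $u$ where $\hat\lambda E(t,u)<0$ and to $\bar u_t$ elsewhere.

Hence $\Lambda^P$ is closed. Its elements satisfy $\lambda(\bar\Phi_y\xi-h)\ge-\bar\phi_y\xi$ for $\xi\in\mathcal C$ and $h\in K$, so it is bounded by hypothesis 3.

If $\xi$ is feasible for $(P(c,L))$ and $\lambda\in\Lambda^P\cap L^\circ$, then $(c+\bar G_y\xi)_\phi\ge\hat\lambda(c+\bar G_y\xi)\ge\hat\lambda c$. The value is therefore at least the maximum.

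Let $q$ exceed the maximum, and suppose that $(q,0)-c\notin\operatorname{int}D_L$. By separation, some $(\lambda_0,\lambda)\ne0$ is nonnegative on $D_L$ and nonpositive at $(q,0)-c$. Then $\lambda_0\ge0$, $\lambda\in L^\circ$, and $(\lambda_0,\lambda)$ is nonnegative on $\bar G_y\mathcal C$. If $\lambda_0=0$, then $\lambda$ is nonnegative on $\bar\Phi_y\mathcal C-K=\mathbb R^N$, so $\lambda=0$, which is excluded. We may thus take $\lambda_0=1$. Then $\lambda\in\Lambda^P\cap L^\circ$ and $q\le\hat\lambda c$, a contradiction.

So $(q,0)-c\in\operatorname{int}D_L$. In particular $c+s\ell(\mu)=(q-r,h)$ for some $s,r,\mu,h$ as in the definition of $D_L$, and the value is at most $q$. $\square$

We set $V_1=\operatorname{Val}(PL)$. By lemma 6, $V_1=\operatorname{Val}(DL)=\hat\lambda_*d$.

**Lemma 7.** *Problems $(SPL)$ and $(SYPL)$ have solutions, and their value is $V_1$. For every $\nu\in S(SYPL)$, we have $\Lambda^P\cap K_\nu^\circ=S(DL)$ and*

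$$\operatorname{Val}(PQ(\nu))=\max_{\lambda\in S(DL)}\hat\lambda b(\nu,1). \tag{2.4}$$

*Proof.* Let $Z=\{a(v,0):v\in L^2\}$, a subspace of $\mathbb R^{1+N}$. Both problems amount to the linear program of minimizing $c_\phi$ over $c\in d+Z$ with $c_\Phi\in K$. Its dual is to maximize $\hat\lambda d$ over the $\lambda\in K^\circ$ such that $\hat\lambda$ vanishes on $Z$. By (2.2), these are the Lagrange multipliers.

For a Lagrange multiplier $\lambda$, Taylor's formula gives $|\hat\lambda E(t,u)|\le C|u-\bar u_t|^2$. By hypothesis 4.1, $(1-\varepsilon)\lambda_*+\varepsilon\lambda\in\Lambda^P$ for small $\varepsilon>0$. Since $\lambda_*$ solves $(DL)$, this implies $\hat\lambda d\le\hat\lambda_*d$. The dual program thus has value $V_1$, and linear programming duality proves the first assertion.

Let $\nu\in S(SYPL)$ and $\lambda\in\Lambda^P$. By (2.3), $\lambda a_\Phi(\nu,1)=\hat\lambda d-V_1$. The left side vanishes if and only if $\lambda\in K_\nu^\circ$, and the right side if and only if $\lambda\in S(DL)$. Lemma 6 now gives (2.4). $\square$

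## 3 Expansion of the end-point mapping

Let $\mu\in\mathcal M_R^Y$, $\theta\in[0,1]$ and $x_t=(y_t[\mu,\theta],\theta)$. Applying (2.1) to $y[\mu,\theta]-\bar y$ gives the exact increment formula

$$\bar G'(x_T-\bar x_T)=\theta d+\ell(\mu)+P_0\big(y^0(\theta)-y^0(0)-\theta y^0_\theta(0)\big)+\langle\mu,P_t\Delta\rangle, \tag{3.1}$$

where

$$\Delta(t,u)=f(u,x_t)-f(u,\bar x_t)-f_x[t](x_t-\bar x_t).$$

Since $|\Delta(t,u)|\le C|x_t-\bar x_t|$, a first consequence is

$$|\ell(\mu)|\le C\big(\|y[\mu,\theta]-\bar y\|_\infty+\theta\big). \tag{3.2}$$

**Definition 8.** Let $\sigma_k>0$ tend to $0$. A sequence $(\mu^k,\theta_k)$ in $\mathcal M_R^Y\times[0,1]$ has *direction $(\nu,\tau)$ at scale $\sigma_k$* if $\theta_k/\sigma_k\to\tau\in\mathbb R$, and if the measures $\nu^k=(\mu^k\ominus\bar u)/\sigma_k$ satisfy $\sup_k\|\nu^k\|_2<\infty$ and converge narrowly to $\nu$.

In that case $\nu\in\mathcal M_2^Y$, by lemma 16. For functions of $(t,v)$, *locally uniformly* will mean uniformly for $t\in[0,T]$ and $v$ in any bounded set.

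**Lemma 9.** *If $(\mu^k,\theta_k)$ has direction $(\nu,\tau)$ at scale $\sigma_k$, then $z^k=(y[\mu^k,\theta_k]-\bar y)/\sigma_k$ converges uniformly to $z[\nu,\tau]$. Moreover, $F(\mu^k,\theta_k)/\sigma_k\to a(\nu,\tau)$, and*

$$F(\mu^k,\theta_k)=\theta_kd+\ell(\mu^k)+\sigma_k^2B(\nu,\tau)+o(\sigma_k^2). \tag{3.3}$$

*Proof.* ▷ *First order.* With $X_t^k=(z^k_t,\theta_k/\sigma_k)$, we have $z_0^k\to\tau y_\theta^0(0)$ and

$$z^k_t=z^k_0+\int_0^t\!\!\int\frac{f(\bar u_s+\sigma_kv,\ \bar x_s+\sigma_kX^k_s)-f[s]}{\sigma_k}\,\mathrm d\nu^k_s(v)\,\mathrm ds .$$

The integrand is bounded by $C(|v|+|X^k_s|)$. By Gronwall's lemma, $(z^k)$ is uniformly bounded, and so $(\dot z^k)$ is bounded in the $L^2$-norm. By the Arzelà–Ascoli theorem, $(z^k)$ is relatively compact for the uniform norm.

Along a subsequence converging to some $z$, the integrand converges locally uniformly to $f'[s](v,z_s,\tau)$. Lemma 16(ii) shows that $z=z[\nu,\tau]$. Hence the whole sequence $X^k$ converges uniformly to $X=(z[\nu,\tau],\tau)$. Taylor's formula for $G$ gives

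$$F(\mu^k,\theta_k)=\sigma_k\bar G'X_T^k+\tfrac12\sigma_k^2\bar G''X_T^2+o(\sigma_k^2), \tag{3.4}$$

and therefore $F(\mu^k,\theta_k)/\sigma_k\to a(\nu,\tau)$.

▷ *Second order.* For $(\mu^k,\theta_k)$, the last term of (3.1) equals $\sigma_k^2\langle\nu^k,P_tg_k\rangle$, where

$$g_k(t,v)=\int_0^1\frac{f_x(\bar u_t+\sigma_kv,\ \bar x_t+s\sigma_kX^k_t)-f_x[t]}{\sigma_k}\,X^k_t\,\mathrm ds .$$

Since $f''$ is bounded and uniformly continuous, $|g_k(t,v)|\le C(1+|v|)$ and

$$g_k(t,v)\to f_{ux}[t](v,X_t)+\tfrac12f_{xx}[t]X_t^2\quad\text{locally uniformly}.$$

Lemma 16(ii) allows us to pass to the limit in $\langle\nu^k,P_tg_k\rangle$. The term of (3.1) involving $y^0$ is $\frac12\sigma_k^2\tau^2P_0y^0_{\theta\theta}(0)+o(\sigma_k^2)$. Replacing $\sigma_k\bar G'X^k_T$ in (3.4) by the right side of (3.1), we obtain (3.3). $\square$

It remains to describe the affine term $\ell$. Let $\pi$ be the projection onto $U_R$. For $\sigma>0$ and $v\in\mathbb R^m$, define $E^\sigma$ by

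$$E(t,\pi(\bar u_t+\sigma v))=\sigma P_tf_u[t]v+\sigma^2E^\sigma(t,v). \tag{3.5}$$

**Lemma 10.** *We have $|E^\sigma(t,v)|\le C|v|^2$, with $C$ independent of $\sigma$. As $\sigma\downarrow0$, $E^\sigma(t,v)\to\frac12P_tf_{uu}[t]v^2$ locally uniformly.*

*Proof.* Let $\delta=R-\|\bar u\|_\infty$. If $\sigma|v|\le\delta$, the projection has no effect, and both claims follow from Taylor's formula. If $\sigma|v|>\delta$, then $\sigma^2|E^\sigma|\le C(1+\sigma|v|)\le C(\delta^{-2}+\delta^{-1})\sigma^2|v|^2$. $\square$

## 4 Second-order upper estimate of the value function

**Theorem 11.** *Assume hypotheses 3 and 4. Let $\eta>0$, $\nu\in S(SYPL)$ and $q>\operatorname{Val}(PQ(\nu))$. For all small $\theta>0$, problem $(\mathcal P^\eta_\theta)$ is feasible and*

$$V(\theta)\le\theta V_1+\theta^2q .$$

*Proof.* We write $a=a(\nu,1)$ and $b=b(\nu,1)$. By lemma 7, $a\in\{V_1\}\times K$.

▷ *First step: a finite-dimensional family of controls.* By lemmas 6 and 7, the point $(q,0)-b$ is interior to $D_{K_\nu}$. Choose a simplex in $D_{K_\nu}$ which contains a closed ball of radius $\varepsilon>0$ centered at this point. Write its vertices as $s_i\ell(\tilde\mu^i)+(r_i,-h^i)$, with $s_i,r_i\ge0$, $\tilde\mu^i\in\mathcal M_R^Y$ and $h^i\in K_\nu$. For $e\in\mathbb R^{1+N}$ with $|e|\le\varepsilon$, we have

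$$(q,0)-b+e=\sum_i\gamma_i(e)\big(s_i\ell(\tilde\mu^i)+(r_i,-h^i)\big), \tag{4.1}$$

where the barycentric coordinates $\gamma_i(e)$ are nonnegative, affine in $e$, and have sum $1$.

Let $\mu^\theta$ be the image of $\nu$ under $v\mapsto\pi(\bar u_t+\theta v)$. For small $\theta$, the measure

$$\mu^{\theta,e}=\mu^\theta+\theta^2\sum_i\gamma_i(e)s_i\,(\tilde\mu^i-\mu^\theta)$$

is a convex combination of relaxed controls, hence a relaxed control.

▷ *Second step: expansion.* For any $\theta_k\downarrow0$ and any $e_k$ with $|e_k|\le\varepsilon$, the sequence $(\mu^{\theta_k,e_k},\theta_k)$ has direction $(\nu,1)$ at scale $\theta_k$. Indeed, $(\mu^\theta\ominus\bar u)/\theta$ is the image of $\nu$ under

$$v\mapsto(\pi(\bar u_t+\theta v)-\bar u_t)/\theta .$$

This map does not increase $|v|$ and tends pointwise to the identity. The image therefore has norm at most $\|\nu\|_2$ and converges narrowly to $\nu$. The measures $(\tilde\mu^i\ominus\bar u)/\theta$ are carried by $\{|v|\le2R/\theta\}$ and have weights $O(\theta^2)$. They add a bounded amount to the norm and do not change the narrow limit.

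By (3.5), lemma 10 and dominated convergence,

$$\ell(\mu^\theta)=\theta(a-d)+\theta^2Q(\nu)+o(\theta^2).$$

Since $\ell$ is affine and $b=Q(\nu)+B(\nu,1)$, lemma 9 gives

$$F(\mu^{\theta,e},\theta)=\theta a+\theta^2\Big(b+\sum_i\gamma_i(e)s_i\ell(\tilde\mu^i)+\omega_\theta(e)\Big), \tag{4.2}$$

with $\omega_\theta(e)\to0$ and $\|y[\mu^{\theta,e},\theta]-\bar y\|_\infty\to0$ as $\theta\downarrow0$. Both limits are uniform in $e$, because the sequence $(e_k)$ was arbitrary.

▷ *Third step: fixed point.* The state equation of $\mu^{\theta,e}$ is Lipschitz in $y$ and affine in $e$, so $\omega_\theta$ is continuous. For small $\theta$, the map $-\omega_\theta$ sends the ball $\{|e|\le\varepsilon\}$ into itself. By Brouwer's theorem, it has a fixed point $e$. For this $e$, (4.1) and (4.2) give

$$F_\phi(\mu^{\theta,e},\theta)=\theta V_1+\theta^2\Big(q-\sum_i\gamma_i(e)r_i\Big),\qquad F_\Phi(\mu^{\theta,e},\theta)=\theta\sum_i\gamma_i(e)(a_\Phi+\theta h^i).$$

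Since $a_\Phi\in K$ and $h^i\in K+\mathbb Ra_\Phi$, each $a_\Phi+\theta h^i$ belongs to $K$ for small $\theta$. Thus $\mu^{\theta,e}$ is feasible, and its cost is at most $\theta V_1+\theta^2q$. $\square$

## 5 Lower estimate of the value function

### 5.1 Estimate along a direction

**Lemma 12.** *Let $(\mu^k,\theta_k)$ have direction $(\nu,\tau)$ at scale $\sigma_k$, and set $F^k=F(\mu^k,\theta_k)$. Suppose that $F^k_\Phi\in K$ and $F^k_\phi\le\theta_kV_1+o(\sigma_k)$. Then $a(\nu,\tau)\in\{\tau V_1\}\times K$, and*

$$\liminf_{k\to\infty}\frac{F^k_\phi-\theta_kV_1}{\sigma_k^2}\ \ge\ \max_{\lambda\in S(DL)}\hat\lambda b(\nu,\tau). \tag{5.1}$$

*Proof.* Let $\lambda\in S(DL)$. By lemma 9, $a=a(\nu,\tau)$ is the limit of $F^k/\sigma_k$, so $a_\Phi\in K$ and $a_\phi\le\tau V_1$. By (2.3), we also have $\tau V_1=\hat\lambda a\le a_\phi$.

Since $F^k_\phi\ge\hat\lambda F^k$, expansion (3.3) gives

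$$\frac{F^k_\phi-\theta_kV_1}{\sigma_k^2}\ \ge\ \frac{\hat\lambda\ell(\mu^k)}{\sigma_k^2}+\hat\lambda B(\nu,\tau)+o(1). \tag{5.2}$$

As $\lambda$ is a Pontryagin multiplier, (3.5) shows that $\hat\lambda E^{\sigma_k}\ge0$ and that $\hat\lambda\ell(\mu^k)/\sigma_k^2=\langle\nu^k,\hat\lambda E^{\sigma_k}\rangle$. By lemmas 10 and 16(i), the lower limit of this term is at least $\hat\lambda Q(\nu)$. Since $b=Q+B$, we obtain (5.1). $\square$

### 5.2 Rate of convergence of perturbed solutions

**Theorem 13.** *Assume hypotheses 3 and 4, and let $M\in\mathbb R$. There exist $\eta_0>0$ and $C>0$ with the following property. If $\theta\in[0,\eta_0]$, if $\mu$ is feasible for $(\mathcal P^{\eta_0}_\theta)$ and if $F_\phi(\mu,\theta)\le\theta V_1+M\theta^2$, then*

$$\|\mu\ominus\bar u\|_2\le C\theta .$$

*Proof.* Otherwise, for each $k$, some pair $(\mu^k,\theta_k)$ violates the statement with $\eta_0=1/k$ and $C=k$. Set $\sigma_k=\|\mu^k\ominus\bar u\|_2$, so that $\sigma_k>k\theta_k$. By hypothesis 4.1,

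$$\alpha\sigma_k^2\le\hat\lambda_*\ell(\mu^k). \tag{5.3}$$

Hence $\sigma_k\to0$, by (3.2). By theorem 15, a subsequence has a direction $(\nu,0)$ at scale $\sigma_k$.

The left side of (5.2) is at most $M\theta_k^2/\sigma_k^2$, which tends to $0$. By lemma 12 and (2.3), the mean $v=\rho[\nu]$ satisfies $a(v,0)\in\{0\}\times K$ and

$$\hat\lambda b(v,0)\le\hat\lambda b(\nu,0)\le0\quad\text{for all }\lambda\in S(DL).$$

Hypothesis 4.2 gives $v=0$, and so $B(\nu,0)=0$. Now (5.2) with $\lambda=\lambda_*$ and (5.3) yield $\alpha\le0$, a contradiction. $\square$

### 5.3 Second-order expansion

By remark 5, the following statement contains theorems 53 and 54 and remark 55 of [4].

**Theorem 14.** *In the setting of section 2.1, assume hypotheses 3 and 4. There exists $\eta_0>0$ such that the following holds for every $\eta\in(0,\eta_0]$.*

1. *The control $\bar u$ is the unique solution of $(\mathcal P_0^\eta)$. For small $\theta>0$, problem $(\mathcal P^\eta_\theta)$ has solutions, and each solution $\mu$ satisfies $\|\mu\ominus\bar u\|_2+\|y[\mu,\theta]-\bar y\|_\infty\le C\theta$.*

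2. *As $\theta\downarrow0$,*
$$V(\theta)=V(0)+\theta\operatorname{Val}(PL)+\theta^2\operatorname{Val}(PQ)+o(\theta^2). \tag{5.4}$$
*Both coefficients are finite, and*
$$\operatorname{Val}(PL)=\max_{\lambda\in\Lambda^P}\hat\lambda d,\qquad\operatorname{Val}(PQ)=\min_{v\in S(SPL)}\ \max_{\lambda\in S(DL)}\hat\lambda b(v,1). \tag{5.5}$$

3. *If $\theta_k\downarrow0$ and $\mu^k$ solves $(\mathcal P^\eta_{\theta_k})$, then a subsequence of $(\mu^k\ominus\bar u)/\theta_k$ converges narrowly to a solution of $(PQ)$.*

*Proof.* By lemma 7, we can choose $\nu^0\in S(SYPL)$ and a real number $M>\operatorname{Val}(PQ(\nu^0))$. Let $\eta_0$ be given by theorem 13, decreased if necessary so that the normalizations of section 2.1 are valid. Fix $\eta\in(0,\eta_0]$.

We have $V(\theta)\le\theta V_1+M\theta^2$ for small $\theta>0$ by theorem 11, and for $\theta=0$ because $\bar u$ is feasible. Solutions exist by lemma 17, and theorem 13 gives $\|\mu\ominus\bar u\|_2\le C\theta$. The bound on the trajectory follows from Gronwall's lemma. For $\theta=0$, we get $\mu=\bar u$ and $V(0)=0$. This proves the first assertion.

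Let $\theta_k\downarrow0$, and let $\mu^k$ be corresponding solutions. By theorem 15, a subsequence of $(\mu^k,\theta_k)$ has a direction $(\bar\nu,1)$ at scale $\theta_k$. By lemmas 12 and 7, $\bar\nu\in S(SYPL)$. Along this subsequence, (2.4), (5.1) and theorem 11 give

$$\operatorname{Val}(PQ)\le\operatorname{Val}(PQ(\bar\nu))\le\liminf_k\frac{V(\theta_k)-\theta_kV_1}{\theta_k^2}\le\limsup_k\frac{V(\theta_k)-\theta_kV_1}{\theta_k^2}\le\operatorname{Val}(PQ).$$

All these quantities are therefore equal, and they are finite by (2.4). Thus $\bar\nu$ solves $(PQ)$. Since the sequence $(\theta_k)$ was arbitrary, (5.4) holds.

The first formula of (5.5) comes from lemma 6. For the second, note that $S(SPL)\subset S(SYPL)$ and that $\rho[\bar\nu]\in S(SPL)$. By (2.3) and (2.4), $\operatorname{Val}(PQ(\rho[\bar\nu]))\le\operatorname{Val}(PQ(\bar\nu))$, so $\rho[\bar\nu]$ also solves $(PQ)$. $\square$

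## 6 An example

The following variant of the example in [4, section 6.1] shows why definition 8 asks only for narrow convergence. Let $T=R=1$, $\dot y_t=(u_t^2,u_t^3)$, $y_0=0$ and $\bar u=0$. We minimize $y_{1,T}$ subject to $y_{2,T}-\theta^2=0$.

Here $\hat\lambda E(t,u)=u^2+\lambda u^3$, $a=0$ and $b(\nu,\tau)=(\|\nu\|_2^2,-\tau^2)$. Hence $S(DL)=\Lambda^P=[-1,1]$, and hypotheses 3 and 4 hold with $\lambda_*=0$. By (2.4), $\operatorname{Val}(PQ(\nu))=\|\nu\|_2^2+1$. Theorem 14 gives $V(\theta)=\theta^2+o(\theta^2)$.

This can be checked directly. Since $u^3\le u^2$ on $[-1,1]$, we have $V(\theta)=\theta^2$ for small $\theta$. The solutions are the controls carried by $\{0,1\}$ which give total mass $\theta^2$ to the value $1$. After rescaling, they converge narrowly to $0$, while their norm $\|\cdot\|_2$ remains equal to $1$. The whole second-order cost comes from mass that disappears in the narrow limit. In (3.3), this cost is carried by the term $\ell(\mu^k)$.

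## A Appendix on Young measures

An *integrand* is a function $g(t,v)$ which is measurable in $t$ and continuous in $v$. A sequence $(\nu^k)$ converges *narrowly* to $\nu$ if $\langle\nu^k,g\rangle\to\langle\nu,g\rangle$ for every integrand such that $t\mapsto\sup_v|g(t,v)|$ is integrable. A bound on $\|\nu^k\|_2$ implies tightness, by Markov's inequality. We use Prokhorov's theorem for Young measures in the following form [13, theorem 11].

**Theorem 15.** *A sequence of Young measures with $\sup_k\|\nu^k\|_2<\infty$ has a subsequence converging narrowly to a Young measure.*

The last two lemmas are standard. We include their proofs for completeness.

**Lemma 16.** *Let $\nu^k\to\nu$ narrowly, with $\sup_k\|\nu^k\|_2<\infty$. Let the integrands $g_k$ converge locally uniformly to an integrand $g$ which is bounded on bounded sets.*

*(i) If $g_k\ge0$, then $\langle\nu,g\rangle\le\liminf_k\langle\nu^k,g_k\rangle$. In particular, $\|\nu\|_2<\infty$.*

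*(ii) If $|g_k(t,v)|\le C(1+|v|)$, then $\langle\nu^k,g_k\rangle\to\langle\nu,g\rangle$.*

*Proof.* For $j\ge1$, let $\chi_j(v)=\min\{1,\max\{0,j+1-|v|\}\}$. The functions $\chi_jg_k$ converge uniformly to the bounded integrand $\chi_jg$, so $\langle\nu^k,\chi_jg_k\rangle\to\langle\nu,\chi_jg\rangle$.

For (i), we use $g_k\ge\chi_jg_k$ and let $j\to\infty$ by monotone convergence. For (ii), both $(1-\chi_j)|g_k|$ and $(1-\chi_j)|g|$ are at most $2C|v|^2/j$. Removing $\chi_j$ therefore changes the integrals by $O(1/j)$, uniformly in $k$. $\square$

**Lemma 17.** *If $(\mathcal P^\eta_\theta)$ is feasible, it has a solution.*

*Proof.* Take a minimizing sequence. Its trajectories are uniformly Lipschitz. By theorem 15 and the Arzelà–Ascoli theorem, we may assume that the controls converge narrowly to some $\mu$ and the trajectories uniformly to some $y$. Lemma 16(i), applied to $\operatorname{dist}(\cdot,U_R)$, shows that $\mu\in\mathcal M_R^Y$. Lemma 16(ii), applied to the integral form of the state equation, shows that $y=y[\mu,\theta]$. The cost and the constraints pass to the limit. $\square$
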